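# Constrained Posterior Sampling at Its Limit: Sharp $\sqrt m$ Bias for Strongly Log-Concave Priors under $m$ Linear Equalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained generator should sample the data distribution conditioned on its constraints. Constrained Posterior Sampling (CPS) attempts this by projecting the denoised estimate at each diffusion step. Its convergence guarantee covers an isotropic Gaussian prior and a feasible set with one point. We determine how far the guarantee extends for $m$ linear equalities, exact denoisers, and priors whose negative log-density has Hessian between $I$ and $\kappa I$.

Let the injected noise lie between that of DDIM and DDPM. As the time grid is refined and extended, CPS with a quadratic penalty or exact projection has Wasserstein error asymptotically at most $R=(1-\kappa^{-1/2})\sqrt m$, for every dimension and every constraint value. In the same noise range, no sampler that corrects only in the normal directions of the constraint set does substantially better, with any number of steps. One prior forces error $\Omega(R)$ for constraint values drawn from the data. Another forces error $(1-o(1))R$ at a fixed value, as $\kappa,m\to\infty$. With unrestricted noise, $o(\kappa)$ steps still leave worst-case error $(1-o(1))\sqrt m$ for large $m$. Finally, recomputing the noise estimate after projection makes the worst-case bias infinite.

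## 1 Introduction

Stress tests often call for synthetic time series with prescribed features, such as a given mean price or a given demand at the peak hour. Projection makes any sample satisfy such constraints. The harder task is to give the remaining coordinates the right conditional distribution.

Narasimhan et al. [1] introduced CPS for constrained time series generation and reported strong results with about a hundred constraints. Their convergence theorem assumes the prior $\mathcal N(\mu,I)$ and a linear system with a unique solution. They list both assumptions as limitations. When the solution is unique, no coordinates remain to be sampled, so three questions are left open:

- **Accuracy:** How close is CPS to the conditional distribution when many samples are feasible?
- **Room for improvement:** Can a better penalty, a better schedule or more steps remove the error?
- **The stale noise estimate:** CPS keeps the noise estimate computed before projection. Why does recomputing it hurt, as the ablation in [1] shows?

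We study these questions for exact denoisers, $m$ linear equalities, and 1-strongly log-concave priors with condition number $\kappa$. Call a schedule *standard* if its injected noise lies between that of DDIM and DDPM. The governing quantity is
$$R=(1-\kappa^{-1/2})\sqrt m .$$

**Contributions.**

1. **Upper bound.** On refined standard schedules, CPS with a quadratic penalty or exact projection is within $R+o(1)$ of the conditional distribution in $W_2$ (Theorem 4.3). The radius $R$ depends on neither the dimension nor how extreme the constraint value is.
2. **Matching lower bounds.** On standard schedules, every sampler that corrects only in the normal directions has worst-case bias $\Omega(R)$, even for constraint values drawn from the data (Theorem 5.2). Over all constraint values, the constant tends to one as $\kappa,m\to\infty$ (Theorem 5.1). For large $m$, additional noise cannot save a constant fraction of the bias in $o(\kappa)$ steps.
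3. **A separation.** With exact projection and a recomputed noise estimate, the bias on standard schedules is unbounded in the constraint value, already for a Gaussian prior and one constraint (Proposition 5.4).

## 2 Preliminaries

**Notations.** We flatten a time series into a vector in $\mathbb R^n$. We write $|\cdot|$ for the Euclidean or spectral norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $a_+=\max(a,0)$. A function $\Phi$ has *curvature in* $[a,b]$ if $\Phi-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-\Phi$ are convex.

The constraint set $\mathcal C$ is defined by $m<n$ independent linear equalities. After a rotation, $x=(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$ and $\mathcal C=\{v=y\}$. We call $u$ *tangential* and $v$ *normal*, and use superscripts $u,v$ for these components. A data sample is $X=(U,V)\sim P$, and $P_y$ is the law of $X$ given $V=y$.

**Example I.** Fixing the mean of a univariate series and its values at five timestamps gives $m=6$. The vector $u$ describes everything that these six numbers leave undetermined.

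### 2.1 Diffusion Models

As in [1], let $1=\bar\alpha_0>\dots>\bar\alpha_T=0$. Set $s_t^2=(1-\bar\alpha_t)/\bar\alpha_t$, so that $s_0=0$ and $s_T=\infty$. For $t<T$ we rescale the latent $z_t$ to $x_t=z_t/\sqrt{\bar\alpha_t}$. With $G$ standard Gaussian, the exact denoiser is
$$D_t(x)=\mathbb E[X\mid X+s_tG=x],\qquad D_T\equiv\mathbb EX .$$
The DDIM family [3], with control parameters $\sigma_t$, then reads
$$x_{t-1}=r_tx_t+(1-r_t)D_t(x_t)+\tau_t\xi_t,\qquad r_t^2s_t^2+\tau_t^2=s_{t-1}^2\quad(t<T). \tag{1}$$
Here $\tau_t=\sigma_t/\sqrt{\bar\alpha_{t-1}}$, $r_t\ge0$, and the $\xi_t$ are independent standard Gaussians. At $t=T$ the predicted noise is $z_T$ itself. Merging it with the fresh noise gives the same update with $x_T=0$, $r_T=0$ and $\tau_T=s_{T-1}$.

A *schedule* is a deterministic choice of $T$ and $(s_t,r_t)$. It is *standard* if
$$s_{t-1}^2/s_t^2\le r_t\le s_{t-1}/s_t\qquad(1\le t<T).$$
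The left endpoint is DDPM [2] and the right endpoint is deterministic DDIM. We define
$$S=s_{T-1},\qquad h=\max_{1\le t<T}(s_t^2-s_{t-1}^2),\qquad w_t=(1-r_t)(1-\bar\alpha_t).$$

### 2.2 Related Work

#### 2.2.1 Guarantees for Training-free Constrained Generation

DDNM [4] and MPGD [5] also modify the denoised estimate, whereas PDM [6] and PRODIGY [7] project the noisy latent. The closest analyses are those of Liang et al. [8] and Aghapour et al. [9].

Liang et al. study DDPM samplers rectified in the row space of the measurement matrix. They give KL upper bounds whose asymptotic bias depends on the dimension and the observation. Aghapour et al. use the normal–tangential decomposition adopted here. For a DDNM-type sampler, they bound an averaged pathwise KL error by a conditional mutual information. Our upper bound holds for each constraint value, and our lower bounds cover every choice of normal correction.

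Jiao et al. [10] prove consistency of a DDIM-type posterior sampler for bounded priors, letting the stochasticity in unobserved directions diverge. Theorem 5.1 shows that, in our setting, noise beyond the DDPM level is necessary for consistency of normal-correction samplers.

#### 2.2.2 Limits of Training-free Constrained Generation

Pierret and Galerne [11] compute the errors of guidance methods on Gaussian priors. Porteous et al. [12] give a Feynman–Kac analysis of the bias of diffusion posterior sampling. Rochman-Sharabi and Louppe [13] observe distributional errors of CPS experimentally. Gupta et al. [14] prove cryptographic hardness of posterior sampling for general priors. Our hard priors are smooth and strongly log-concave, and the lower bounds are unconditional. We know of no earlier matching bounds for CPS.

Several ingredients of the proofs are classical. Comparing conditioning with exponential tilting is the equivalence of ensembles [15]. We use fiberwise couplings in the spirit of Knothe [16], and synchronous coupling of Langevin diffusions as in [17]. Cones are familiar extremizers in inequalities for sections through a centroid [18].

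> **Problem Setup.** Given the exact denoisers of $P$ and a value $y$, generate $x_0$ so that $W_2(\mathrm{Law}(x_0),P_y)$ is small. How small can CPS make this error in the worst case, and can another normal correction do better?

## 3 Method: Correcting in the Normal Directions

CPS replaces $D_t(x_t)$ by the minimizer of $|z-D_t(x_t)|^2+\gamma(t)\Pi(z)$, and keeps the original noise estimate. For the upper bound we take $\Pi(z)=\operatorname{dist}(z,\mathcal C)^2$. This is the quadratic penalty analyzed in [1] when the constraint matrix has orthonormal rows. The value $\gamma(t)=\infty$ gives exact projection.

> **Algorithm 1 (CPS [1], rescaled).** For $t=T,\dots,1$:
> 1. Compute the residual $e_t=D_t^v(x_t)-y$, and set $\theta_t=\gamma(t)/(1+\gamma(t))$.
> 2. Set $x_{t-1}=r_tx_t+(1-r_t)D_t(x_t)+\tau_t\xi_t-\theta_t(0,e_t)$.
>
> Return $x_0$.

The correction has full strength even when the diffusion step is small. It accumulates in $v_t$, and $v_t/s_t^2$ exponentially tilts the denoising posterior. CPS therefore seeks a tilt under which the constraint holds *in expectation*. Its bias comes from the difference between this tilt and true conditioning. The noise-corrected variant in [1] multiplies the correction by $1-r_t$, which merely pulls $v_t$ toward $y$.

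Our lower bounds concern a much larger class. A **normal-correction sampler** is any process $x_t=(u_t,v_t)$ with $x_T=0$ and
$$u_{t-1}=r_tu_t+(1-r_t)D_t^u(u_t,v_t)+\tau_t\xi_t^u, \tag{2}$$
where the $v_t$ are *arbitrary* square-integrable random vectors. They may depend on $P$, on $y$ and on all the noise. The class contains:

- CPS with any penalty that depends only on $v$, including the hinge penalty of [1], with or without noise correction;
- DDNM without resampling loops;
- PDM, PRODIGY and post-hoc Euclidean projection, applied to the update (1).

It excludes methods that correct $u$ using the Jacobian of the denoiser, such as [13].

For comparison, let $D_t'$ be the denoiser of the law of $U$ given $V=y$. The **oracle sampler** uses it with the same noise:
$$u'_T=0,\qquad u'_{t-1}=r_tu'_t+(1-r_t)D'_t(u'_t)+\tau_t\xi^u_t .$$

## 4 Theoretical Guarantees

**Assumption 4.1.** The prior $P$ has density proportional to $e^{-W}$, where $W$ has curvature in $[1,\kappa]$ and $\kappa>1$.

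The lower curvature bound is a normalization. For curvature in $[a,b]$, rescaling turns $R$ into $(a^{-1/2}-b^{-1/2})\sqrt m$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For every $y$, every schedule and every normal-correction sampler, almost surely*
$$|u_0-u_0'|\le R+\frac{\kappa-1}{2}\sum_{t=1}^T\pi_t|e_t|,\qquad \pi_t=w_t\prod_{j=1}^{t-1}(1-w_j),$$
*where $e_t=D_t^v(x_t)-y$. The weights $\pi_t$ sum to one.*

**Implications.** A sampler whose unprojected estimates are nearly feasible ends within about $R$ of the oracle, on every run. The excess is bounded by quantities computed during sampling. The proof, in Appendix A.1, shows that the ball of radius $R$ around the oracle trajectory is invariant when the residuals vanish. Next we show that CPS makes them small.

**Theorem 4.3.** *Suppose Assumption 4.1 holds. There are $C,h_0>0$, depending only on $\kappa$, with the following property. Run Algorithm 1 with $\gamma(t)\in[1,\infty]$ on a standard schedule with $h\le h_0$ and $S\ge1$. Let $B=\sqrt n+|\mathbb EV-y|$. Then $x_0$ can be coupled with $X_y\sim P_y$ so that*
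$$\big\|(|x_0-X_y|-R)_+\big\|\le CB\left(\sqrt{h\log(1/h)}+S^{-1}\right).$$
*In particular, $W_2(\mathrm{Law}(x_0),P_y)$ is at most $R$ plus the right-hand side.*

**Implications.** The schedule $s_t^2=t/\sqrt T$ for $t<T$ makes the remainder $O_\kappa(BT^{-1/4}\sqrt{\log T})$. A larger dimension or a more extreme constraint increases the number of steps required by the bound, but leaves $R$ unchanged. Both the linear and the exponential penalty schedules of [1] satisfy $\gamma(t)\ge1$. The proof is in Appendix A.2.

## 5 Hard Instances

Define the *mean error* of a sampler by
$$\mathrm{err}(y)=\big|\mathbb Eu_0-\mathbb E[U\mid V=y]\big|.$$
It is a lower bound on $W_1(\mathrm{Law}(x_0),P_y)$, and hence on $W_2$.

**Theorem 5.1.** *Let $\kappa>1$ and $2\le m<n$.*

*(a) There is a prior satisfying Assumption 4.1 such that, at $y=\mathbb EV$, every normal-correction sampler with a standard schedule of any length has*
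$$\mathrm{err}(y)\ge(1-\kappa^{-1/2})\left[\Big(1-\frac{2+\log\kappa}{\sqrt\kappa}\Big)\sqrt{m-1}-1\right].$$

*(b) For each integer $1\le T\le\kappa$, there is a prior satisfying Assumption 4.1 such that, at $y=\mathbb EV$, every $T$-step normal-correction sampler, with any schedule, has*
$$\mathrm{err}(y)\ge\big(1-3\sqrt{T/\kappa}\big)\sqrt{m-1}-1 .$$

**Implications.** The prior is a Gaussian softly confined to a narrow cone, and the constraint selects the axis of the cone. Cross-sections grow in volume with the distance from the apex. The denoiser therefore favors points at distance about $\sqrt m$, while the conditional distribution stays near the apex. No choice of $v_t$ cancels this effect. The proof, in Appendix A.3, also shows that the constant $1-\kappa^{-1/2}$ in Theorem 4.2 is optimal for every $\kappa$ as $m\to\infty$.

That constraint value lies at the center of the prior. The experiments in [1] instead extract constraints from data samples. The obstruction persists under that protocol, and for priors arbitrarily close to isotropic.

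**Theorem 5.2.** *There is a universal $c>0$ with the following property. For every $\kappa>1$, $m\ge1$ and $n\ge2m$, there are a prior satisfying Assumption 4.1 and a set $\mathcal Y$ with $\mathbb P(V\in\mathcal Y)\ge1-e^{-m/16}$ such that, for all $y\in\mathcal Y$, every normal-correction sampler with a standard schedule has $\mathrm{err}(y)\ge cR$.*

The proof is in Appendix A.4. Theorems 4.3, 5.1(a) and 5.2 together give our main conclusion.

**Corollary 5.3.** *Let*
$$\mathfrak b(\kappa,m)=\sup_{n,P,y}\ \inf\ W_2(\mathrm{Law}(x_0),P_y),$$
*where $P$ satisfies Assumption 4.1 and the infimum is over normal-correction samplers with standard schedules of any length. Then*
$$c\,(1-\kappa^{-1/2})\sqrt m\le\mathfrak b(\kappa,m)\le(1-\kappa^{-1/2})\sqrt m,\qquad\lim_{\kappa,m\to\infty}\frac{\mathfrak b(\kappa,m)}{\sqrt m}=1 .$$
*CPS meets the upper bound in the limit, along one sequence of schedules that does not depend on $P$ or $y$.*

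This optimality is lost when the noise estimate is recomputed.

**Proposition 5.4.** *For every $\kappa>1$ there is a centered Gaussian prior on $\mathbb R^2$ satisfying Assumption 4.1 such that, with $m=1$, noise-corrected CPS with exact projection has*
$$\mathrm{err}(y)\ge\frac{\kappa-1}{(\kappa+1)(\kappa+3)}\,|y|$$
*for every $y$ and every standard schedule.*

**Implications.** On the same prior, the limiting error of CPS is below one for all $y$. This gives a provable mechanism consistent with the ablation in [1]. The proof is in Appendix A.5.

**Limitations.** The results assume exact denoisers and equality constraints, so they do not cover the OHLC or argmax inequalities of [1]. The remainder in Theorem 4.3 is not optimized. For fixed $\kappa$, we determine $\mathfrak b(\kappa,m)$ only up to a universal factor. The lower bounds apply to normal-correction samplers and do not say that conditional sampling itself is hard. We report no experiments.

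## 6 Conclusion

For smooth, strongly log-concave priors and standard schedules, the worst-case limiting bias of CPS under $m$ linear equalities is of order $(1-\kappa^{-1/2})\sqrt m$. Among samplers that correct only in the normal directions, CPS is optimal up to a universal factor, and the factor tends to one as $\kappa,m\to\infty$. Removing the bias requires leaving that class, or using noise beyond DDPM together with, for large $m$, $\Omega(\kappa)$ steps.

**Future work.** It remains to find the exact constant for fixed $\kappa$, the optimal rate of approach to the limiting error, and the corresponding bounds for learned denoisers.

## Appendix A: Proofs

We use three standard facts. Let $Z$ have density proportional to $e^{-\Phi}$, where $\Phi$ has curvature in $[a,b]$ and $a>0$. We call $\Phi$ the potential of $Z$.

- **(F1)** $b^{-1}I\preceq\operatorname{Cov}Z\preceq a^{-1}I$. These are the Cramér–Rao and Brascamp–Lieb bounds; see [19].
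- **(F2)** $\mathbb E\operatorname{div}F(Z)=\mathbb E\langle F(Z),\nabla\Phi(Z)\rangle$ for Lipschitz vector fields $F$. In particular, $\mathbb E\nabla\Phi(Z)=0$.
- **(F3)** If $f$ has curvature in $[0,L]$, then $|\nabla f(x)-\nabla f(x')|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$ [20, Theorem 2.1.5].

Put $L=\kappa-1$ and $f=W-\frac12|\cdot|^2$. At noise level $s=s_t\in(0,\infty]$, put $\beta=1+s^{-2}$, so that $1/\beta=1-\bar\alpha_t$. The denoising posterior at $x$ has potential
$$z\mapsto f(z)+\tfrac\beta2|z|^2-\langle x,z\rangle/s^2 .$$
For finite $s$, the Jacobian of $D_t$ is the posterior covariance divided by $s^2$. By (F1), its spectrum lies in $[(1+\kappa s^2)^{-1},(1+s^2)^{-1}]$. The same holds for $D_t'$. The setting is invariant under translating the prior, the constraint and the samplers together.

We also record four facts about standard schedules. For $1\le t<T$, write $s=s_t$, $s'=s_{t-1}$ and $\iota_t=1-s'^2/s^2$.

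- **(S1)** Both $1-r_t$ and $r_t-s'^2/s^2$ lie in $[0,\iota_t]$. Also $\iota_t\le\min(1,h/s^2)$ and $\tau_t^2\le s'^2\iota_t\le h$.
- **(S2)** By Cauchy–Schwarz, $1-w_t=\frac{1+r_ts^2}{1+s^2}\le\frac{1+ss'}{1+s^2}\le\big(\frac{1+s'^2}{1+s^2}\big)^{1/2}$. Hence $\prod_{j\le t}(1-w_j)\le(1+s_t^2)^{-1/2}$.
- **(S3)** For nonincreasing $g\ge0$, $\sum_{t<T}(s_t^2-s_{t-1}^2)g(s_t^2)\le\int_0^\infty g$.
- **(S4)** For $\lambda>0$, let $k_t=1+\lambda s_t^2$ and $\tilde w_t=(1-r_t)(1-1/k_t)$. Then $1-\tilde w_t=(1+\lambda r_ts^2)/k_t\ge k_{t-1}/k_t$. Hence $\prod_{t\ge1:\,s_t<1}(1-\tilde w_t)\ge1/(1+\lambda)$.

### A.1 Proof of Theorem 4.2

Let $\eta_t=(|u_t-u'_t|-R)_+$. The noise cancels in $u_t-u_t'$, so Lemma A.1 below gives
$$|u_{t-1}-u'_{t-1}|\le r_t(R+\eta_t)+(1-r_t)\Big(R+\bar\alpha_t\eta_t+\tfrac L2(1-\bar\alpha_t)|e_t|\Big).$$
Therefore
$$\eta_{t-1}\le(1-w_t)\eta_t+\tfrac L2w_t|e_t| . \tag{3}$$
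Iterating proves the bound. The weights sum to one because $w_T=1$. ∎

**Lemma A.1.** *Under Assumption 4.1, for all $1\le t\le T$, $x=(u,v)$ and $u'$,*
$$|D_t^u(x)-D_t'(u')|\le R+(1-\beta^{-1})\,(|u-u'|-R)_++\frac{L}{2\beta}\,|D_t^v(x)-y| .$$

*Proof.* Translate so that $y=0$, and put $\delta=u-u'$. Let $\nu_a$ have potential $f(z)+\frac\beta2|z|^2-\langle a,z\rangle$, and let $\mu(a)$ be its mean. Then $D_t(x)=\mu(x/s^2)$.

*Step 1: removing the residual.* By (F1), the log-normalizer of $\nu_{(u/s^2,b)}$ is strongly convex in $b$. Let $b$ minimize it and set $a^*=(u/s^2,b)$. Then $\mu^v(a^*)=0$, and
$$D_t(x)-\mu(a^*)=J\,(0,\ v/s^2-b),$$
where $J$ is an average of covariance matrices. Its spectrum lies in $[(\beta+L)^{-1},\beta^{-1}]$.

The normal component of this identity gives $|v/s^2-b|\le(\beta+L)|D_t^v(x)|$. The off-diagonal block of $J$ has norm at most half the length of the spectral interval, namely $L/(2\beta(\beta+L))$. Thus
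$$|D_t^u(x)-\mu^u(a^*)|\le\frac L{2\beta}|D_t^v(x)| .$$
It remains to show that $\Delta=\mu^u(a^*)-D_t'(u')$ satisfies
$$|\Delta|\le R+(1-\beta^{-1})(|\delta|-R)_+ . \tag{4}$$

*Step 2: comparing fibers.* Let $(\hat U,\hat V)\sim\nu_{a^*}$ and fix $\bar v\in\mathbb R^m$. The law of $\hat U$ given $\hat V=\bar v$, and the oracle posterior, have the respective potentials
$$f(z,\bar v)+\tfrac\beta2|z|^2-\langle u,z\rangle/s^2,\qquad f(z,0)+\tfrac\beta2|z|^2-\langle u',z\rangle/s^2 .$$
Couple them as $(Z_1,Z_2)$ using Lemma A.2, and let $\Gamma=\nabla f(Z_1,\bar v)-\nabla f(Z_2,0)$. That lemma and (F3) give
$$\mathbb E\langle\Gamma^u,Z_1-Z_2\rangle+\beta\,\mathbb E|Z_1-Z_2|^2\le\langle\delta,\mathbb E(Z_1-Z_2)\rangle/s^2,$$
$$|\Gamma|^2/L\le\langle\Gamma^u,Z_1-Z_2\rangle+\langle\Gamma^v,\bar v\rangle .$$
The means $F(\bar v)=\mathbb E\Gamma$ and $M(\bar v)=\mathbb E(Z_1-Z_2)$ do not depend on the coupling. Combining the two inequalities with Jensen's inequality yields
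$$|F(\bar v)|^2/L+\beta|M(\bar v)|^2-\langle\delta,M(\bar v)\rangle/s^2\le\langle F^v(\bar v),\bar v\rangle . \tag{5}$$

*Step 3: averaging over fibers.* We have $\mathbb EM(\hat V)=\Delta$. By (F2) in each fiber,
$$q:=\mathbb EF^u(\hat V)=\delta/s^2-\beta\Delta .$$
Put $H=\beta\,\mathbb E|\hat V|^2>0$. Since $\mathbb E\hat V=0$, (F2) also gives
$$\mathbb E\langle F^v(\hat V),\hat V\rangle=\mathbb E\langle\nabla_vf(\hat U,\hat V),\hat V\rangle=m-H .$$
By Cauchy–Schwarz and $\beta\ge1$, we get $\mathbb E|F^v(\hat V)|^2\ge(m-H)^2/H$. Average (5) over $\hat V$, apply Jensen's inequality to $F^u$ and $M$, and multiply by $L$:
$$
\begin{aligned}
|q|^2-L\langle q,\Delta\rangle&\le L(m-H)-\frac{(m-H)^2}{H}=(\kappa+1)m-\kappa H-\frac{m^2}{H}\\
&\le(\sqrt\kappa-1)^2m=\kappa R^2 .
\end{aligned}\tag{6}
$$

Let $p=\beta|\Delta|-|\delta|/s^2$. Then $|q|\ge p$ and $-\langle q,\Delta\rangle\ge p|\Delta|$. If (4) failed, we would have both $|\Delta|>R$ and $p>R$. The left side of (6) would then exceed $R^2+LR^2=\kappa R^2$, a contradiction. ∎

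**Lemma A.2.** *Let $\Phi_1,\Phi_2$ be strongly convex with Lipschitz gradients. The laws with these potentials have a coupling $(Z_1,Z_2)$ such that*
$$\mathbb E\langle\nabla\Phi_1(Z_1)-\nabla\Phi_2(Z_2),Z_1-Z_2\rangle\le0 .$$
*If $\Phi_2$ is $a$-strongly convex, then*
$$|\mathbb EZ_1-\mathbb EZ_2|\le a^{-1}\|\nabla\Phi_2(Z_1)-\nabla\Phi_1(Z_1)\| . \tag{7}$$

*Proof.* Start from a $W_2$-optimal coupling and run the diffusions $dZ_i=-\nabla\Phi_i(Z_i)\,dt+\sqrt2\,dB$ with the same Brownian motion. Both marginals are stationary, so $\mathbb E|Z_1-Z_2|^2$ is minimal at time zero. Its right derivative there equals $-2$ times the displayed expectation, which proves the first claim. Strong convexity then gives
$$a\|Z_1-Z_2\|^2\le\mathbb E\langle\nabla\Phi_2(Z_1)-\nabla\Phi_1(Z_1),Z_1-Z_2\rangle,$$
and Cauchy–Schwarz proves (7). ∎

### A.2 Proof of Theorem 4.3

Translate so that $P_y$ has mean zero; in particular, $y=0$. Take $h_0\le1/4$. The letter $C$ denotes constants depending only on $\kappa$.

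*Step 1: the oracle sampler.* Let $U'$ have the law of $U$ given $V=0$. Set $Y_T=0$ and
$$Y_{t-1}=r_tY_t+(1-r_t)U_t+\tau_t\xi_t^u .$$
Here $U_t$ is drawn, with fresh randomness, from the law of $U'$ given $U'+s_tG=Y_t$. For $t=T$ it is drawn from the law of $U'$. Since $r_t^2s_t^2+\tau_t^2=s_{t-1}^2$, induction shows that $Y_t$ has the law of $U'+s_tG$ for $t<T$. Hence $X_y=(Y_0,0)\sim P_y$.

Let $\zeta_t=u'_t-Y_t$. Then
$$\zeta_{t-1}=\big[r_t\zeta_t+(1-r_t)(D_t'(u_t')-D_t'(Y_t))\big]+(1-r_t)(D_t'(Y_t)-U_t).$$
The bracket has norm at most $(1-w_t)|\zeta_t|$, because $D_t'$ is $\bar\alpha_t$-Lipschitz. The last term is conditionally centered, and (F1) bounds its variance. Therefore
$$\|\zeta_{t-1}\|^2\le(1-w_t)^2\|\zeta_t\|^2+nw_t(1-r_t).$$
This gives $\|\zeta_t\|^2\le n$ for all $t$. For $t<T$, (S1) gives
$$w_t(1-r_t)\le(s_t^2-s_{t-1}^2)\,\frac{2h}{(h+s_t^2)(1+s_t^2)} .$$
Using (S2) and (S3), we conclude that
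$$\|\zeta_0\|^2\le\frac n{1+S^2}+\frac{2nh\log(1/h)}{1-h}. \tag{8}$$

*Step 2: a priori bounds.* Let $E=\max_t\|e_t\|$, which is finite because the updates are Lipschitz. By (3), $\|\eta_t\|\le LE/2$ for every $t$. Also
$$\|D_t'(u_t')\|\le\|D_t'(Y_t)\|+\|\zeta_t\|\le2\sqrt n .$$
Lemma A.1 now gives $\|D_t(x_t)\|\le C(B+E)$. At $t=T$, this includes $|\mathbb EX|\le C(B+E)$.

Fix $1\le t<T$ and let $Z$ follow the denoising posterior at $x$. By (F2), $x-D_t(x)=s_t^2\,\mathbb E\nabla W(Z)$ and $\mathbb E\nabla W(X)=0$. Since $\nabla W$ is $\kappa$-Lipschitz and both laws have covariance at most $I$,
$$|x-D_t(x)|\le\kappa s_t^2\big(|D_t(x)-\mathbb EX|+2\sqrt n\big).$$
Consequently,
$$\|x_t-D_t(x_t)\|\le Cs_t^2(B+E). \tag{9}$$

*Step 3: contraction of the residual.* Fix $2\le t<T$. Write $s=s_t$, $s'=s_{t-1}$ and $D=D_t(x_t)$. Let $\tilde x=D+r_t(x_t-D)+\tau_t\xi_t$ be the uncorrected update. Conditionally on $x_t$ and $\xi_t$, apply (7) to
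$$\Phi_1(z)=W(z)+\frac{|z-x_t|^2}{2s^2},\qquad\Phi_2(z)=W(z)+\frac{|z-\tilde x|^2}{2s'^2}.$$
The function $\Phi_2$ is $(1+s'^{-2})$-strongly convex, and
$$s'^2(\nabla\Phi_2-\nabla\Phi_1)(z)=\iota_t(z-D)-(r_t-s'^2/s^2)(x_t-D)-\tau_t\xi_t .$$
By (F1), $\|Z_1-D\|\le s\sqrt n$. By (S1), $\iota_ts\le\sqrt h$, $\iota_ts^2\le h$ and $\tau_t\le\sqrt h$. Together with (9), these bounds give
$$\|D_{t-1}(\tilde x)-D\|\le\frac{C\sqrt h\,(B+E)}{1+s'^2}.$$

Since $x_{t-1}=\tilde x-\theta_t(0,e_t)$, we have
$$e_{t-1}=(I-\theta_tJ)e_t+\big(D^v_{t-1}(\tilde x)-D^v\big),$$
where $J$ is an average of normal blocks of the Jacobian of $D_{t-1}$. It is symmetric, with spectrum in $[(1+\kappa s'^2)^{-1},1]$. Also $\theta_t\in[1/2,1]$. With $c_t=1/(2\kappa(1+s'^2))$ and a constant $C_1=C_1(\kappa)$, we obtain
$$\|e_{t-1}\|\le(1-c_t)\|e_t\|+c_tC_1\sqrt h\,(B+E). \tag{10}$$

*Step 4: closing the estimate.* We have $|e_T|\le B$ and $x_{T-1}=\mathbb EX-\theta_T(0,e_T)+S\xi_T$. Apply (7) with $\Phi_1=W$ and $\Phi_2=W+|\cdot-x_{T-1}|^2/(2S^2)$:
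$$\|D_{T-1}(x_{T-1})-\mathbb EX\|\le\frac{\sqrt n+|e_T|+S\sqrt n}{1+S^2}\le B .$$
So $\|e_{T-1}\|\le2B$, and (10) implies $E\le\max\{2B,\ C_1\sqrt h(B+E)\}$. Choosing $h_0$ with $C_1\sqrt{h_0}\le1/2$ gives $E\le2B$.

Let $t_0$ be the largest index with $s_{t_0}^2\le S^2/2$. Then $t_0\ge1$. For $t\le t_0$ we have $T-1-t\ge S^2/(2h)$, and every $c_j$ is at least $1/(4\kappa S^2)$. Iterating (10) gives
$$\|e_t\|\le2Be^{-1/(8\kappa h)}+3C_1\sqrt h\,B\le CB\sqrt h\qquad(1\le t\le t_0).$$
The remaining indices carry little weight. Since $s_{t_0}^2>S^2/2-h$, (S2) gives
$$\sum_{t>t_0}\pi_t=\prod_{j\le t_0}(1-w_j)\le\sqrt2/S .$$
Theorem 4.2 therefore yields $\|\eta_0\|\le CB(\sqrt h+1/S)$.

Finally, $r_1=\tau_1=0$, so $v_0=(1-\theta_1)e_1$. Hence $|x_0-X_y|\le R+\eta_0+|\zeta_0|+|e_1|$, and (8) completes the proof. ∎

### A.3 Proof of Theorem 5.1

It suffices to treat $n=m+1$. Additional tangential coordinates can be independent standard Gaussians, which do not affect the denoiser in the other coordinates.

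*The prior.* For $\omega\in(0,1]$, define
$$K=\{(u,v):|v|\le\sqrt\omega\,u\},\qquad W(x)=\tfrac12|x|^2+\tfrac L2\operatorname{dist}(x,K)^2 .$$
Half the squared distance to a closed convex set has curvature in $[0,1]$, so Assumption 4.1 holds. By symmetry, $\mathbb EV=0$. Given $V=0$, the density of $U$ is proportional to $e^{-u^2/2}$ for $u\ge0$ and to $e^{-\kappa u^2/2}$ for $u<0$. Therefore
$$\mathbb E[U\mid V=0]=\sqrt{2/\pi}\,(1-\kappa^{-1/2})\le1-\kappa^{-1/2}. \tag{11}$$

Introduce the constants
$$\chi=\frac{1+1/\omega}{L},\qquad\tilde\omega=(1+\chi)\omega,\qquad Q=2+\chi+\tilde\omega .$$
Direct substitution gives
$$\vartheta:=\frac{\tilde\omega}{1+\tilde\omega}=\frac{\kappa\omega+1}{\kappa(1+\omega)},\qquad b_*:=\frac{2\sqrt{m-1}}Q=\frac{(1-1/\kappa)\sqrt{m-1}}{1+\omega/2+1/(2\kappa\omega)} .$$

*The first step.* At $s=\infty$, Lemma A.3 below has $\beta=1$ and $p=b=\mathbb EU$. It gives $\mathbb Eu_{T-1}=\mathbb EU\ge b_*$.

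*Later steps.* Fix $1\le t<T$ and write $s=s_t$. Suppose $\bar u:=\mathbb Eu_t\ge\ell$, where $0\le\ell\le b_*$. We claim that $\bar b:=\mathbb ED_t^u(x_t)$ satisfies
$$\bar b\ge\ell\Big(1-\frac{\min(\vartheta,s^2)}{1+s^2}\Big). \tag{12}$$
The inequalities of Lemma A.3 are linear in $(b,p)$ and hold for every $v$. They therefore hold for $\bar b$ and $\bar p=\bar b+(\bar b-\bar u)/s^2$, however $v_t$ is chosen.

First, $\bar p\ge0$ gives $\bar b\ge\ell/(1+s^2)$, which is (12) with $s^2$ in place of the minimum. Next, if $\bar b\ge\bar u$ then (12) is immediate. Otherwise $\bar p\le\bar b$, and Lemma A.3 gives
$$Qb_*\le\Big(1+\omega+\frac\omega{s^2}\Big)(1+\chi)\bar b+\bar p=Q\bar b+\frac{(1+\tilde\omega)\bar b-\bar u}{s^2}.$$
Rearranging and using $Q\ge1+\tilde\omega$,
$$\bar b\ge\ell\,\frac{1+Qs^2}{1+\tilde\omega+Qs^2}\ge\ell\Big(1-\frac\vartheta{1+s^2}\Big).$$
This proves (12). Since $\mathbb Eu_{t-1}=r_t\bar u+(1-r_t)\bar b$, induction yields
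$$\mathbb Eu_0\ge b_*\prod_{t=1}^{T-1}\Big(1-(1-r_t)\frac{\min(\vartheta,s_t^2)}{1+s_t^2}\Big). \tag{13}$$

*Part (a).* Take $\omega=\kappa^{-1/2}$. Then $\vartheta=\omega$ and $b_*=(1-\omega)\sqrt{m-1}$. By (S1) and (S3), the product in (13) is at least one minus
$$\int_0^\infty\frac{\min(1,\omega/z)}{1+z}\,dz=\log(1+\omega)+\omega\log(1+1/\omega)\le\frac{2+\log\kappa}{\sqrt\kappa}.$$
Subtracting (11) proves (a).

For this prior and $T=1$, the residual is zero and $|u_0-u_0'|\ge(1-\kappa^{-1/2})(\sqrt{m-1}-1)$. This proves the sharpness claim made for Theorem 4.2.

*Part (b).* Take $\omega=(\kappa T)^{-1/2}$. For any schedule, each factor in (13) is at least $1-\vartheta$, and $\vartheta\le\omega+1/\kappa$. Hence
$$\frac{\mathbb Eu_0}{\sqrt{m-1}}\ge1-\frac1\kappa-\frac\omega2-\frac1{2\kappa\omega}-(T-1)\Big(\omega+\frac1\kappa\Big)\ge1-\frac T\kappa-\frac32\sqrt{\frac T\kappa}\ge1-3\sqrt{\frac T\kappa}.$$
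Subtracting (11) proves (b). ∎

**Lemma A.3.** *For the cone prior with $m\ge2$, any level $s=s_t\in(0,\infty]$ and any $x=(u,v)$, put $b=D_t^u(x)$ and $p=\beta b-u/s^2$. Then*
$$p\ge0,\qquad2\sqrt{m-1}\le(1+\beta\omega)(b+\chi p)+p .$$

*Proof.* Let $\varepsilon=\sqrt\omega$, and let $Z=(\hat U,\hat V)$ follow the posterior at $x$. Put $N=Z-\operatorname{Proj}_KZ$, so that $\nabla f(Z)=LN$.

The vector $N$ lies in the polar cone of $K$. This means that $g:=-N^u\ge\varepsilon|N^v|\ge0$. Applying (F2) in the tangential coordinate gives $p=L\,\mathbb Eg\ge0$. Since $Z-N\in K$, we also have $|\hat V|\le\varepsilon(\hat U+g)+g/\varepsilon$. Taking expectations,
$$\rho:=\mathbb E|\hat V|\le\varepsilon(b+\chi p). \tag{14}$$

Now apply (F2) to the normal field $\hat V/\sqrt{|\hat V|^2+a}$, whose divergence is at least $(m-1)/\sqrt{|\hat V|^2+a}$. Letting $a\downarrow0$ gives
$$(m-1)\,\mathbb E\frac1{|\hat V|}\le\mathbb E\Big\langle\frac{\hat V}{|\hat V|},\ \beta\hat V+LN^v-\frac v{s^2}\Big\rangle .$$
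The law of $\hat V$ is an even density tilted by $e^{\langle v,\cdot\rangle/s^2}$. Pairing opposite points shows that $\mathbb E\langle\hat V/|\hat V|,v/s^2\rangle\ge0$. The right side is therefore at most $\beta\rho+p/\varepsilon$, and Jensen's inequality gives $m-1\le\rho(\beta\rho+p/\varepsilon)$. By the arithmetic–geometric mean inequality,
$$2\sqrt{m-1}\le\frac\rho\varepsilon+\varepsilon\Big(\beta\rho+\frac p\varepsilon\Big)=(1+\beta\omega)\frac\rho\varepsilon+p .$$
Substituting (14) finishes the proof. ∎

### A.4 Proof of Theorem 5.2

As before, it suffices to treat $n=2m$.

*The prior.* Let $\varphi(u)=1/(1+e^u)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Let $H\ge1$ be a universal bound on the Hessian norm of $\varphi(u)\psi(v)$. Set
$$\kappa_0=\min(\kappa,2),\qquad\lambda=\frac{1+\kappa_0}2,\qquad\varepsilon=\frac{\kappa_0-1}{2H},$$
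$$W=\sum_{i=1}^m\Big[\tfrac\lambda2(u_i^2+v_i^2)+\varepsilon\varphi(u_i)\psi(v_i)\Big].$$
The curvature of $W$ lies in $[1,\kappa_0]$.

Let $\mathcal Y$ be the set of $y$ with $|y_i|\le1$ for at least $m/2$ indices. For each such index, $\mathbb E[U_i\mid V=y]=0$. The $V_i$ are independent. The weight $e^{-\varepsilon\varphi\psi}$ is maximal on $\{|v_i|\le1\}$, so
$$\mathbb P(|V_i|\le1)\ge\mathbb P(|\mathcal N(0,1/\lambda)|\le1)\ge0.68 .$$
Hoeffding's inequality gives $\mathbb P(V\in\mathcal Y)\ge1-e^{-m/16}$. It remains to bound each $\mathbb Eu_{0,i}$ from below. Fix $i$, drop it from the notation, and use $k_t,\tilde w_t$ from (S4).

*The denoiser.* The posterior of the pair at level $1\le t<T$ is
$$\mathcal N\big((u,v)/k_t,\ (s_t^2/k_t)I\big)$$
reweighted by $e^{-\varepsilon\varphi\psi}\in[e^{-1/2},1]$. Let $g_t(u,v)\in[0,1/4]$ be the posterior expectation of $|\varphi'|\psi$. By (F2),
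$$D_t^u(u,v)=\frac u{k_t}+\Big(1-\frac1{k_t}\Big)\frac\varepsilon\lambda\,g_t(u,v).$$

Suppose $s_t\ge1$ and $|u|\le3k_t$. The Gaussian above has variance in $[2/5,1]$ and first mean in $[-3,3]$. Whatever $v$ is, it gives universally positive probability to the event that the first coordinate lies in $[-1,1]$ and the second lies outside $[-2,2]$. Hence $g_t(u,v)\ge c_1$ for a universal $c_1\in(0,1/4]$. The same argument for the prior gives $\mathbb EU\ge j$, where $j:=c_1\varepsilon/\lambda\le1$.

*The dynamics.* Write $u_t=N_t+\delta_t$, where $N_{T-1}=S\xi_T^u$, $\delta_{T-1}=\mathbb EU$, and
$$N_{t-1}=(1-\tilde w_t)N_t+\tau_t\xi_t^u,\qquad\delta_{t-1}=(1-\tilde w_t)\delta_t+\tilde w_t\frac\varepsilon\lambda\,g_t(u_t,v_t).$$
Then $\delta_t\ge0$, and $N_t$ is centered. Its variance is at most $k_t/\lambda$. This follows by induction, because Cauchy–Schwarz gives
$$(1-\tilde w_t)^2\frac{k_t}\lambda+\tau_t^2\le\frac{1+\lambda r_t^2s_t^2}\lambda+\tau_t^2=\frac{k_{t-1}}\lambda .$$
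By Chebyshev's inequality, the event $\mathcal G_t=\{|N_t|\le2k_t\}$ has probability at least $3/4$.

Let $1\le s_t<\infty$. On $\mathcal G_t$ there are two cases. If $\delta_t\le k_t$, then $|u_t|\le3k_t$ and $g_t\ge c_1$. If $\delta_t>k_t$, then $\delta_{t-1}\ge\delta_t/k_t>1\ge j$. Thus, on the whole probability space,
$$\min(\delta_{t-1},j)\ge(1-\tilde w_t)\min(\delta_t,j)+\tilde w_t\,j\,\mathbf 1_{\mathcal G_t}.$$
Since $\delta_{T-1}\ge j$, we get $\mathbb E\delta_{t_1}\ge3j/4$ at the largest index $t_1$ with $s_{t_1}<1$. By (S4), the remaining steps retain a fraction at least $1/(1+\lambda)\ge2/5$. Hence $\mathbb Eu_0\ge3j/10$ in every coordinate.

For $y\in\mathcal Y$, it follows that $\mathrm{err}(y)\ge\frac{3j}{10}\sqrt{m/2}$. Finally, $j\ge c_1(\kappa_0-1)/(3H)$ and $\kappa_0-1\ge1-\kappa^{-1/2}$. ∎

### A.5 Proof of Proposition 5.4

Take $W=\frac\lambda2(u^2+v^2)-auv$, with $\lambda=(\kappa+1)/2$ and $a=(\kappa-1)/2$. Its Hessian has eigenvalues $1$ and $\kappa$. By symmetry assume $y>0$. The conditional mean is $u_*=ay/\lambda\le y$.

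The noise-corrected update has $v_{t-1}=r_tv_t+(1-r_t)y+\tau_t\xi_t^v$, so $\mathbb Ev_t=y$ for all $t<T$. For $1\le t<T$, write $s=s_t$, $\bar u=\mathbb Eu_t$ and $(b,b')=\mathbb ED_t(x_t)$. With $k_t$ as in (S4), the linear denoiser satisfies
$$k_tb=\bar u+as^2b',\qquad k_tb'=y+as^2b .$$
Whenever $\bar u\le y$, these equations give
$$b'=\frac12\Big[\frac{y+\bar u}{1+s^2}+\frac{y-\bar u}{1+\kappa s^2}\Big]\le\frac y{1+s^2}.$$

Let $\delta_t=u_*-\mathbb Eu_t$, so that $\delta_{T-1}=u_*$. By induction $\delta_t\ge0$, and
$$\delta_{t-1}=(1-\tilde w_t)\delta_t+\tilde w_t\frac a\lambda(y-b')\ge(1-\tilde w_t)\delta_t+\tilde w_t\,u_*\frac{s^2}{1+s^2}.$$
Steps with $s_t\ge1$ preserve the bound $\delta_t\ge u_*/2$. By (S4), the remaining steps retain a fraction at least $1/(1+\lambda)$. Therefore
$$\delta_0\ge\frac{u_*}{2(1+\lambda)}=\frac{\kappa-1}{(\kappa+1)(\kappa+3)}\,y .\qquad∎$$
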